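\documentclass[pre]{revtex4}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem*{corollary}{Corollary}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\cE}{\mathcal E}
\newcommand{\cH}{\mathcal H}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\cT}{\mathcal T}

\begin{document}
\title{The eigenvalue spectrum of the Sachdev--Ye--Kitaev model with non-zero mean}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the SYK model of $N$ Majorana fermions whose independent Gaussian $q$-body couplings have a common non-zero mean, for even $4\le q\le N/2$ with $q=N^{a+o(1)}$ fixed or growing. When the random and the constant parts have comparable norms, we show that each of the top $e^{o(N)}$ eigenvalues is asymptotically an explicit function of the corresponding eigenvalue of the constant part. For $a\ge1/2$ this is the Edwards--Jones law of random matrix theory, with its critical mean. For $a<1/2$ the critical mean disappears and a different law holds, governed by the exponent $a/(1-a)$. For $q\ge\sqrt N\log^2N$ we locate every split-off eigenvalue to any polynomial accuracy. For fixed $q$ and a positive mean larger by a factor of order $\log N$, we compute the free energy of the upper part of the spectrum at every temperature and prove that its residual entropy vanishes.
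\end{abstract}
\maketitle

\section{Introduction}
Take even integers $N=2M$ and $q=2p$ with $4\le q\le N/2$, and Majorana fermions $\psi_1,\dots,\psi_N$ on $\mathbb C^{2^M}$ with $\{\psi_i,\psi_j\}=2\delta_{ij}$. To each of the $D=\binom Nq$ sets $I=\{i_1<\dots<i_q\}$ attach the Hermitian unitary $\Gamma_I=i^p\psi_{i_1}\cdots\psi_{i_q}$. We want the large $N$ spectrum of
\begin{equation}\label{model}
H=W+V,\qquad W=\frac1{\sigma\sqrt D}\sum_Ig_I\Gamma_I,\qquad V=J_0\frac{\mathcal C}{\|\mathcal C\|},\qquad \mathcal C=\sum_I\Gamma_I,
\end{equation}
where the $g_I$ are independent standard Gaussians and $J_0\in\mathbb R$ is fixed. This is the SYK Hamiltonian whose couplings all have mean $J_0/\|\mathcal C\|$. Throughout, $q$ is either fixed or tends to infinity. Eigenvalues are ordered as $\lambda_1\ge\lambda_2\ge\cdots$. Results on the lower edge follow by changing the sign of $J_0$.

At zero mean the edge was found by Basu, Kothari and Midha \cite{BKM} for $1\ll q\ll\sqrt N$, and by He \cite[Theorem 1.3]{He} in general. Put $\kappa=2q^2/N$. He's theorem says that, for certain constants $\sigma_q>0$,
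\begin{equation}\label{edge}
\lambda_1(W)\to2\ \text{ almost surely, where }\ 
\sigma=\begin{cases}\sigma_q\sqrt N,& q\text{ fixed};\\ (1-e^{-\kappa})^{-1/2},& q\to\infty.\end{cases}
\end{equation}
We use this $\sigma$. By symmetry, $\|W\|\to2$ as well.

For a random matrix with spectrum $[-2,2]$, the effect of a mean has been known since Edwards and Jones \cite{EJ}; see also \cite{BBP}. An eigenvalue $t$ of the constant part produces an eigenvalue
\begin{equation}\label{EJ}
\cE_1(t)=\begin{cases}2,&t\le1;\\ t+1/t,&t>1.\end{cases}
\end{equation}
Motivated by the SYK model, Katsevich and Meshcheriakov \cite{KM} obtained this rule for the one-particle spectrum at $q=2$. There the constant part has eigenvalues proportional to $\pm m_k$, where
\begin{equation}
m_k=\cot\vartheta_k,\qquad \vartheta_k=\frac{(2k-1)\pi}{2N},\qquad k=1,\dots,M,
\end{equation}
and each $k$ has its own critical mean. We ask whether this picture survives interactions. The usual low-rank arguments do not apply. The matrix $V$ does not have low rank, $W$ may have far fewer random parameters than rows, and for $q\ll\sqrt N$ its density of states is Gaussian \cite{FTW}.

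For $0\le\Delta\le1$ define
\begin{equation}\label{law}
\cE_\Delta(t)=\sup_{0<x\le1}\left(2\sqrt{1-x}+t_+x^\Delta\right),\qquad t_+=\max(t,0).
\end{equation}
At $\Delta=1$ this is (\ref{EJ}). Also $\cE_{1/2}(t)=(4+t_+^2)^{1/2}$ and $\cE_0(t)=2+t_+$.

\begin{theorem}\label{T1}
Suppose that $a=\lim\log q/\log N$ exists, and put
\begin{equation}
\Delta=\begin{cases}a/(1-a),&a<1/2;\\ 1,&a\ge1/2.\end{cases}
\end{equation}
For every sequence $j_N=e^{o(N)}$, almost surely
\begin{equation}
\max_{j\le j_N}\big|\lambda_j(H)-\cE_\Delta(\lambda_j(V))\big|\to0.
\end{equation}
In particular, $\lambda_1(H)\to\cE_\Delta(J_0)$ for $J_0\ge0$.
\end{theorem}

Thus a positive critical mean exists if and only if $q\ge N^{1/2-o(1)}$. For $a<1/2$ every $J_0>0$ moves the edge, by an amount of order $J_0^{1/(1-\Delta)}$ when $J_0$ is small. The exponent $\Delta$ comes from the decay $m_k\approx N/(\pi k)$. Roughly, $V$ gives equal weight to each scale of $k$ between $q$ and $N$. The modes $k\ll N/q$ can be aligned with $V$ at no cost in $W$, and $\Delta$ is the share of the remaining scales.

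We can also count the eigenvalues beyond the zero-mean edge. Put $\Lambda=N\sqrt{\log(N/q)/(3q)}$.

\begin{corollary}
Let $a>0$, $q=o(N)$ and $2<E<\cE_\Delta(|J_0|)$, and define $t$ by $\cE_\Delta(t)=E$. Almost surely,
\[
\log\#\{j:\lambda_j(H)>E\}=(1+o(1))\,\Lambda\sqrt{\log(|J_0|/t)}.
\]
\end{corollary}

Slightly above $q=\sqrt N$ the rule of \cite{KM} holds level by level in the many-body spectrum.

\begin{theorem}\label{T2}
Let $\sqrt N\log^2N\le q\le N/2$ and fix $\gamma>0$. For large $N$, with probability at least $1-e^{-N}$,
\begin{equation}
\big|\max(\lambda_j(H),2)-\cE_1(\lambda_j(V))\big|\le N^{-\gamma}\qquad\text{for all }j\le2^M.
\end{equation}
\end{theorem}

In this range each positive eigenvalue of $\mathcal C$ therefore has its own critical mean $\|\mathcal C\|/\lambda_j(\mathcal C)$. These numbers are explicit; see (\ref{v}).

For fixed $q$, Theorem \ref{T1} says that the two energies simply add. They compete when $J_0$ is of order $\log N$. For this regime we use the thermodynamic normalization
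\begin{equation}
\mathsf H=H_0+\frac{hL}q\,\frac{\mathcal C}{\|\mathcal C\|},\qquad H_0=\varkappa\sum_Ig_I\Gamma_I,\qquad\varkappa^2=\frac{(q-1)!}{2^qN^{q-1}},\qquad L=\sum_km_k\sim\frac{N\log N}\pi.
\end{equation}
For $\omega=\pi,3\pi,\dots$ write $\widetilde G(\omega)=\int_0^1\sin(\omega t)G(t)\,dt$. Let $\mathcal G$ be the set of continuous real functions on $[0,1]$ with $G(1-t)=G(t)$ and all $\widetilde G(\omega)>0$. With $\Psi(y)=y-1-\log y$, put
\begin{equation}\label{P}
\cP(u,b)=\frac1\pi\int_0^{\pi/2}\log(1+e^{-b\cot\vartheta})\,d\vartheta+\inf_{G\in\mathcal G}\Big\{\sum_\omega\Psi\big((\omega+b)\widetilde G(\omega)\big)+\frac{u^2}{2q}\int_0^1G^q\Big\}.
\end{equation}

\begin{theorem}\label{T3}
Fix an even $q\ge4$ and $h>0$. For every $\beta>0$, almost surely
\begin{equation}
N^{-1}\big(\log\Tr e^{\beta\mathsf H}-\beta hL/q\big)\to\cP(\beta,\beta h).
\end{equation}
For $u\ge0$ and $b>0$, the infimum in (\ref{P}) is attained at the unique solution $G_{u,b}\in\mathcal G$ of
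\begin{equation}\label{SD}
1/\widetilde G(\omega)=\omega+b+u^2\,\widetilde{G^{q-1}}(\omega).
\end{equation}
Moreover, $N^{-1}(\lambda_1(\mathsf H)-hL/q)$ converges almost surely to a constant $e_0$, and for large $\beta$
\begin{equation}\label{S0}
0\le\cP(\beta,\beta h)-\beta e_0\le C_{q,h}\,\beta^{-1}\log\beta.
\end{equation}
\end{theorem}

At $b=0$, (\ref{SD}) is the usual Schwinger--Dyson equation, for which a positive residual entropy is predicted \cite{MS}. The mean enters it as a constant damping. By (\ref{S0}), the residual entropy is zero for every $h>0$.

We know of no earlier rigorous treatment of (\ref{model}) with $J_0\ne0$. The operator $\mathcal C$ was diagonalized in \cite{Lau,OK} for $q=4$ and in \cite{FK} for all $q$. Wu \cite{Wu} found a transition for the SYK model perturbed by a matrix of rank one. The complex SYK model with non-zero mean was studied numerically in \cite{MBTT}, at a fixed ratio of mean to standard deviation; in Theorem \ref{T3} that ratio diverges. The Jacobi matrix behind (\ref{law}) and its classical limit are familiar from the physics of deformed large-$q$ and double-scaled SYK models \cite{NN,Lin,Oku,RX}. There they come from saddle points or from moments of fixed order, which do not by themselves control extreme eigenvalues.

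The proof of Theorem \ref{T1} goes as follows:
\begin{enumerate}
\item Rotate the fermions so that $V$ is diagonal.
\item Write $W=A+A^*$ on polynomials in the couplings.
\item Bound $A^*A$ by a function of the number of excited modes. This is the main new estimate.
\item Build matching trial states with the heavy modes frozen.
\item Transfer both bounds to individual eigenvalues of a typical sample.
\end{enumerate}
Step 2, the identity in Lemma \ref{Lcomm} and the use of powers of $A^*$ as trial states come from \cite{BKM}. In Section \ref{fixed} we adapt the auxiliary fermions of \cite{He}.

\section{The technique}
Below, $C$ and $c$ are positive constants independent of $N$. A quantity is \emph{negligible} if it is smaller than every fixed power of $1/N$. Whenever $a$ or $\Delta$ appears, the limit $a$ is assumed to exist.

\emph{Diagonal form of $V$.} There is an orthogonal change of fermions $\psi\to\chi$ such that, with $s_k=i\chi_{2k-1}\chi_{2k}$,
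\begin{equation}\label{clean}
\mathcal C=\sum_{S\subset[M],\,|S|=p}\ \prod_{k\in S}m_ks_k
\end{equation}
(see \cite{FK} or Appendix \ref{appA}). The new coefficients of $W$ are again independent standard Gaussians. From now on $\Gamma_I$ and $g_I$ refer to the $\chi_i$.

For $F\subset[M]$ let $|F\rangle$ be the joint eigenvector with $s_k=-1$ exactly for $k\in F$. Up to a phase, $\Gamma_I|F\rangle=|F\triangle\hat I\rangle$, where $\hat I$ is the set of $k$ with exactly one of $2k-1,2k$ in $I$. We identify functions of $F$ with diagonal matrices. Then
\begin{equation}\label{v}
V=J_0v,\qquad v(F)=\E_S(-1)^{|S\cap F|},\qquad\Prob(S)\propto\prod_{k\in S}m_k,\quad|S|=p.
\end{equation}
Choose $z>0$ so that the numbers $\rho_k=zm_k/(1+zm_k)$ sum to $p$. Let the random set $\xi$ contain each $k$ independently with probability $\rho_k$. Then $S$ is distributed as $\xi$ conditioned on $|\xi|=p$. Put
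\[
d_k=\rho_k(1-\rho_k),\qquad d(F)=\sum_{k\in F}d_k,\qquad\nu(F)=2\min\big(d(F),d(F^c)\big).
\]
The next lemma is proved in Appendix \ref{appA}.

\begin{lemma}\label{Lclean}
(a) We have $cq/(N\log N)\le z\le\min(1,Cq/N)$ and $\Prob(|\xi|=p)\ge c/\sqrt p$.

(b) Let $a\le1/2$ and $1\le k_*\le M/2$ with $k_*=N^{1-a+o(1)}$. Then $\sum_{k>k_*}zm_k$ and $\sum_{k_*<k\le M/2}zm_k$ both equal $(\Delta+o(1))p$.

(c) If $q\ge N^c$, then $|v|\le e^{-\nu}+o(1)$ and $|v|\le C\sqrt Ne^{-\nu}$, uniformly in $F$.

(d) Let $a>0$ and $q=o(N)$. For fixed $u>0$ and either sign,
\[
\log\#\{F:2d(F)\le u\}\le(1+o(1))\Lambda\sqrt u,\qquad\log\#\{F:\pm v(F)\ge e^{-u}\}=(1+o(1))\Lambda\sqrt u.
\]
\end{lemma}

\emph{Concentration.} For a unit vector $\phi$ one has $\sum_I\langle\phi,\Gamma_I\phi\rangle^2\le D/(N-q+1)$ \cite[Lemma 2.1]{He}. Hence $\|W\|\le\sigma^{-1}\sqrt{2/N}\,|g|$, where $|g|$ is the Euclidean norm. Weyl's inequality and Gaussian concentration give
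\begin{equation}\label{conc}
\Prob\big(|\lambda_j(H)-\E\lambda_j(H)|>s\big)\le2e^{-s^2\sigma^2N/4}
\end{equation}
for every $j$. The same bound holds for $\|W\|$. With (\ref{edge}) it gives $\E\|W\|^n\le C^n$ for $n\le N$.

\emph{Polynomials in the couplings.} In the rest of this section $q\to\infty$. Let $\cH_\ell$ be the space of $\mathbb C^{2^M}$-valued polynomials in $g$ of degree at most $\ell$, with the Gaussian inner product. Put $\partial_I=\partial/\partial g_I$, so that $\partial_I^*=g_I-\partial_I$. Multiplication by $W$ equals $A+A^*$, where
\[
A=\frac1{\sigma\sqrt D}\sum_I\Gamma_I\partial_I.
\]
On $\cH_\ell$ we have $\sum_I\|\partial_I\phi\|^2\le\ell\|\phi\|^2$. Let $X_\ell$ be the compression of $A+A^*$ to $\cH_\ell$. If $f$ is a polynomial in $W$ and deterministic matrices, of degree at most $\ell$ in $W$, then $\E f(W)$ is the compression of $f(X_\ell)$ to $\cH_0$. Thus
\begin{equation}\label{moments}
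\|\E f(W)\|\le\|f(X_\ell)\|.
\end{equation}

\begin{lemma}\label{Lcomm}
Let $q=O(\sqrt N\log^2N)$ and $\ell=o(N)$. Uniformly over unit vectors $\phi\in\cH_\ell$, we have $\|A\phi\|\le1+o(1)$ and
\begin{equation}\label{comm}
\|A^*\phi\|^2-e^{-\kappa}\|A\phi\|^2\le(1+o(1))(1-e^{-\kappa}).
\end{equation}
If $\ell=o(N/q)$, then (\ref{comm}) holds with equality. If instead $q\ge\sqrt N\log^2N$ and $\ell\le N^C$, then $AA^*-1$ has negligible norm on $\cH_\ell$.
\end{lemma}

\begin{proof}
From $[\partial_I,\partial_{I'}^*]=\delta_{II'}$ and $\Gamma_I\Gamma_{I'}=(-1)^{|I\cap I'|}\Gamma_{I'}\Gamma_I$ we get
\[
\sigma^2\|A^*\phi\|^2=1+\sum_{I,I'}D^{-1}(-1)^{|I\cap I'|}\langle\Gamma_{I'}\partial_{I'}\phi,\Gamma_I\partial_I\phi\rangle.
\]
The matrix $D^{-1}(-1)^{|I\cap I'|}$ has an eigenvalue $\mu_0$ on the constant vector. Let its other eigenvalues lie in $[-\mu_-,\mu_+]$, with $\mu_\pm\ge0$. Then
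\[
\sigma^{-2}(1-\ell\mu_-)\le\|A^*\phi\|^2-\mu_0\|A\phi\|^2\le\sigma^{-2}(1+\ell\mu_+).
\]
The norm of $A$ on $\cH_\ell$ equals that of $A^*$ on $\cH_{\ell-1}$. Its square is therefore at most $\sigma^{-2}(1+\ell\mu_+)/(1-|\mu_0|)$. By Appendix \ref{appB}, in the first range $\mu_0=e^{-\kappa}+o(\sigma^{-2})$, $\mu_+\le C/N$ and $\mu_-\le Cq/N$. In the second range all three numbers are negligible. Since $\sigma^{-2}=1-e^{-\kappa}$, the claims follow.
\end{proof}

\begin{lemma}\label{Lrare}
For each $F$, declare at most $\varepsilon D$ of the sets $I$ bad. Let $P_I$ project onto the $|F\rangle$ for which $I$ is bad, and put $B^*=\sigma^{-1}D^{-1/2}\sum_I\Gamma_I(1-P_I)\partial_I^*$. Then $A^*-B^*$ and $A-B$ have norm at most $\sqrt{(\ell+1)\varepsilon}$ on $\cH_\ell$.
\end{lemma}

\begin{proof}
For unit vectors $\phi\in\cH_\ell$ and $\phi'\in\cH_{\ell+1}$, Cauchy--Schwarz and $\sum_IP_I\le\varepsilon D$ give
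\[
|\langle\phi',(A^*-B^*)\phi\rangle|\le D^{-1/2}\sum_I\|\partial_I\phi'\|\,\|P_I\phi\|\le\sqrt{(\ell+1)\varepsilon}.\qedhere
\]
\end{proof}

\section{Spectrum of the model with zero mean}
Here we bound the energy of $W$ on states that are close to the extreme states of $V$. There are two ranges of $q$.

\subsection{The range $a>0$, $q\le\sqrt N\log^2N$}
Put $k_1=\lceil N\log^{20}N/q\rceil$. Call a mode \emph{heavy} if $k\le k_1$, \emph{middle} if $k_1<k\le M/2$, and \emph{light} if $k>M/2$. For middle modes, $zm_k\le d_*:=C\kappa/\log^{20}N=o(1)$. So $d_k=(1+o(1))zm_k\ge z/4$, and Lemma \ref{Lclean}(b) gives
\[
w:=\sum_{k\text{ middle}}d_k=(\Delta+o(1))p.
\]
Define the \emph{size} $\cN$ of a configuration by
\[
\Sigma=\sum_{k\text{ middle}}d_ks_k,\qquad\cN=w-|\Sigma|.
\]
This is $\nu$ computed with the middle modes only.

\begin{proposition}\label{Psize}
Let $\ell=o(N)$. On $\cH_\ell$ we have
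\begin{equation}\label{size}
A^*A\le1-e^{-\cN/\Delta}+o(1).
\end{equation}
Consequently $X_\ell+te^{-\cN}\le\cE_\Delta(t)+o(1)$ for each fixed $t\ge0$.
\end{proposition}

\begin{proof}
\emph{Step 1: almost every term changes $\Sigma$ in the same way.} Put $\eta=\kappa/\log^5N=o(1)$. Call $I$ good for $F$ if
\begin{equation}\label{good}
|\Sigma(F\triangle\hat I)-(1-4q/N)\Sigma(F)|\le\eta,
\end{equation}
and bad otherwise. For $i\le N$ put $x_i=d_ks_k(F)$ if $k=\lceil i/2\rceil$ is a middle mode, and $x_i=0$ otherwise. If $I$ contains both fermions of exactly $r$ modes, then
\[
\Big|\Sigma(F\triangle\hat I)-\Sigma(F)+2\sum_{i\in I}x_i\Big|\le4rd_*.
\]
Let $I$ be uniform. Then $r\ge r_0:=\lceil\log^5N\rceil$ has probability at most $\binom M{r_0}(q/N)^{2r_0}\le(\kappa/r_0)^{r_0}$, and $4r_0d_*\le\eta/2$. The sum $\sum_{i\in I}x_i$ has mean $2q\Sigma(F)/N$. Also $|x_i|\le d_*$ and $(q/N)\sum_ix_i^2\le\kappa d_*$. Bernstein's inequality holds for sampling without replacement \cite{Hoe}, so a deviation of $\eta/4$ has probability at most $2e^{-c\log^{10}N}$.

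Thus the fraction of bad sets is negligible, uniformly in $F$. By Lemma \ref{Lrare}, the upper bounds of Lemma \ref{Lcomm} hold for $B$, and it suffices to prove (\ref{size}) for $B$.

\emph{Step 2: induction on the size.} If $I$ is good for $F$ and $F'=F\triangle\hat I$, then
\[
\cN(F')\ge(1-4q/N)\cN(F)+4qw/N-\eta.
\]
Fix $R>0$. When $\cN(F')\le R$, this gives $\cN(F)\le\cN(F')-\tau$, where
\[
\tau=4qw/N-\eta-8qR/N=(\Delta+o(1))\kappa.
\]
Hence $B1_{\cN\le y}=1_{\cN\le y-\tau}B1_{\cN\le y}$ for $y\le R$. Let $\alpha(y)$ be the squared norm of $B1_{\cN\le y}$ on $\cH_\ell$. For $y\le R$ we get $\alpha(y)=0$ if $y<\tau$. Otherwise, taking adjoints and using (\ref{comm}),
\[
\alpha(y)\le\|B^*1_{\cN\le y-\tau}\|^2\le(1+o(1))(1-e^{-\kappa})+e^{-\kappa}\alpha(y-\tau).
\]
Iteration gives
\begin{equation}\label{alpha}
\alpha(y)\le(1+o(1))\big(1-e^{-\kappa\lfloor y/\tau\rfloor}\big)\le1-e^{-y/\Delta}+o(1).
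\end{equation}
Since $\alpha\le1+o(1)$ and $R$ is arbitrary, the last bound holds uniformly in $y\ge0$.

\emph{Step 3: $B^*B$ almost conserves the size.} It connects two configurations only if both are good images of the same $F$. By (\ref{good}), their sizes then differ by at most $2\eta$.

Cut the real line at the points of $y_0+\sqrt\eta\,\mathbb Z$, and split a unit vector $\phi=\sum_i\phi_i$ according to the interval containing $\cN$. The cross terms in $\|B\phi\|^2$ are bounded in total by $\|B\|^2$ times the weight of $\phi$ within $2\eta$ of the cuts. Averaged over $y_0$, this weight is $4\sqrt\eta$. So for some $y_0$ we have $\|B\phi\|^2\le\sum_i\|B\phi_i\|^2+o(1)$. Applying (\ref{alpha}) at the right end of each interval proves (\ref{size}).

Finally, put $x=\langle\phi,e^{-\cN/\Delta}\phi\rangle$. Then $\langle\phi,X_\ell\phi\rangle\le2\|A\phi\|\le2\sqrt{1-x}+o(1)$. Jensen's inequality gives $\langle\phi,e^{-\cN}\phi\rangle\le x^\Delta$. This proves the last claim.
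\end{proof}

\subsection{The range $q\ge\sqrt N\log^2N$}
Fix an integer $\gamma\ge1$ and let $Q=1_{\nu\le(\gamma+1)\log N}$. By Lemma \ref{Lclean}(c), for large $N$,
\begin{equation}\label{outside}
\|V(1-Q)\|\le N^{-\gamma}.
\end{equation}
Let $u_n$ be the Chebyshev polynomials: $u_{-1}=0$, $u_0=1$ and $u_{n+1}(x)=xu_n(x)-u_{n-1}(x)$.

\begin{proposition}\label{Plarge}
The rank of $Q$ is $o(2^M)$. For large $N$, with probability at least $1-e^{-N}$:

(i) $\lambda_1(W+tQ)\le\cE_1(t)+3N^{-\gamma}$ for all $0\le t\le|J_0|$;

(ii) $\|Qu_n(W)Q\|$ is bounded by a deterministic negligible number for all $1\le n\le3N^\gamma$.
\end{proposition}

\begin{proof}
On $\mathcal K=\{k:M/4<k\le M/2\}$ we have $d_k\ge cz$. So if $Q(F')=1$, then $F'$ or its complement meets $\mathcal K$ in at most $C\log N/z\le Cq/\log^2N$ points. This proves the rank bound.

Call $I$ bad for $F$ if $Q(F\triangle\hat I)=1$. For given $F$, this leaves $e^{O(q/\log N)}$ possible values of $\hat I\cap\mathcal K$. A uniform $I$ is obtained by keeping each index independently with probability $q/N$ and conditioning on an event of probability at least $1/(N+1)$. Before conditioning, the modes belong to $\hat I$ independently, with a probability in $[q/N,1/2]$. Each value of $\hat I\cap\mathcal K$ therefore has probability at most $(N+1)e^{-q/9}$. The fraction of bad sets is thus negligible, and $BQ=0$.

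Take $\ell=N^{\gamma+2}$, and write $\varepsilon$ for negligible quantities. By Lemmas \ref{Lcomm} and \ref{Lrare}, on $\cH_\ell$ we have
\begin{equation}\label{iso}
\|AA^*-1\|\le\varepsilon,\qquad\|AQ\|\le\varepsilon.
\end{equation}
So $\|A\phi\|\le\|(1-Q)\phi\|+\varepsilon$ for unit $\phi$, which gives $\|X_\ell+tQ\|\le\cE_1(t)+\varepsilon$. By (\ref{moments}), $\E\Tr(W+tQ)^\ell\le2^M(\cE_1(t)+\varepsilon)^\ell$. Hence $\|W+tQ\|>\cE_1(t)+N^{-\gamma}$ has probability at most $e^{-cN^2}$. A grid of step $N^{-\gamma}$ in $t$ proves (i).

For (ii), take a unit vector $\phi\in Q\cH_{\ell/2}$ and put $\phi_n=(A^*)^n\phi$ and $\phi_{-1}=0$. For $n\le3N^\gamma$, (\ref{iso}) gives $X_\ell\phi_n=\phi_{n+1}+\phi_{n-1}+r_n$ with $\|r_n\|\le\varepsilon$. It also gives $\|Q\phi_n\|\le\varepsilon$ if $n\ge1$. By induction,
\[
u_n(X_\ell)\phi=\phi_n+\sum_{i<n}u_{n-1-i}(X_\ell)\,r_i.
\]
Since $\|X_\ell\|\le2+\varepsilon$, we have $\|u_i(X_\ell)\|\le2(i+1)$ here. So multiplication by $Qu_n(W)Q$ has norm at most $\varepsilon$ on $\cH_{\ell/2}$. Applying it $N$ times to constant vectors gives $\E\Tr(Qu_n(W)Q)^{2N}\le2^M\varepsilon^{2N}$. Markov's inequality at level $10\varepsilon$ and a union bound finish the proof.
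\end{proof}

\section{Spectrum of the model with non-zero mean}
\subsection{Proof of Theorem \ref{T2}}
Work on the event of Proposition \ref{Plarge}. By (\ref{outside}), $V$ is at most $\lambda_j(V)_+Q+N^{-\gamma}$ plus a matrix of rank less than $j$. So (i) gives $\lambda_j(H)\le\cE_1(\lambda_j(V))+4N^{-\gamma}$.

A lower bound is needed only when $t=\lambda_j(V)>1$. Put $n_*=N^\gamma$, $f=\sum_{n\le n_*}t^{-n}u_n$ and $s=\sum_{n\le n_*}t^{-2n}$, with sums starting at $n=0$. Let $\phi=Q\phi$ be a unit vector in the span of the top $j$ eigenvectors of $V$, and put $\phi'=f(W)\phi$. A product $u_nu_{n'}$ is a sum of distinct $u_i$, and $u_0$ occurs exactly when $n=n'$. So by (ii), up to negligible errors,
\[
\|\phi'\|^2=s,\qquad\langle\phi',W\phi'\rangle=2t^{-1}(s-t^{-2n_*}),\qquad Q\phi'=\phi.
\]
Hence $\langle\phi',V\phi'\rangle\ge t-2sN^{-\gamma}$. Since $t\ge s(t-1/t)$ and $s\ge n_*t^{-2n_*}$, the Rayleigh quotient of $\phi'$ is at least $t+1/t-CN^{-\gamma}$. The map $\phi\mapsto\phi'$ is injective, so this bounds $\lambda_j(H)$ from below. As $\gamma$ is arbitrary, the theorem follows.\qed

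\subsection{Trial states}
\begin{proposition}\label{Ptrial}
Let $q\to\infty$ and $q\le\sqrt N\log^2N$, and suppose $\kappa\to\kappa_*\in[0,\infty]$. Fix $t\ge0$ and $E<\cE_\Delta(t)$, and put $\varepsilon=(\cE_\Delta(t)-E)/4$. For large $N$ there is a random matrix $T=T(g)$ with $\E\|T\|^8\le e^{C\sigma^2}$ such that
\[
\E\langle F|T^*(H-E)T|F\rangle\ge\varepsilon\qquad\text{whenever }V(F)\ge t-\varepsilon.
\]
\end{proposition}

\begin{proof}
Freeze the modes $k\le k_0=\lfloor M/(q\log q)\rfloor$. Let $W'=A'+A'^*$ be the zero-mean model on the other $M'=M-k_0$ modes, with the same couplings. At most a fraction $1/\log q$ of the sets $I$ touch a frozen mode. So $W=(1+o(1))W'+W''$, where $W''$ is centered and independent of $W'$. Our $T$ will depend only on the couplings of $W'$, so $W''$ contributes nothing.

Below $n\le C\sigma^2$, and therefore $n=o(N/q)$. On constant vectors, $(A'^*)^n$ acts as the matrix
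\begin{equation}\label{Tn}
T_n(g)=\E_{g'}\big(W'(g)+iW'(g')\big)^n=\sum_{\mathbf I}x_{\mathbf I}\,\mathrm{He}_{\mathbf I}(g)\,\Gamma_{I_1}\cdots\Gamma_{I_n}.
\end{equation}
Here $g'$ is an independent copy of $g$, $\mathbf I=\{I_1,\dots,I_n\}$ runs over multisets, and the $\mathrm{He}_{\mathbf I}$ are orthonormal Hermite polynomials. The modulus of the real number $x_{\mathbf I}$ depends only on the multiplicities and the commutation signs within $\mathbf I$. Put $Z_n^2=\sum_{\mathbf I}x_{\mathbf I}^2$. The vectors $\phi_n=Z_n^{-1}T_n|F\rangle$ are orthonormal.

\emph{The random part.} We have $\langle\phi_{n+1},W'\phi_n\rangle=\|A'^*\phi_n\|=Z_{n+1}/Z_n$ and $\|A'\phi_n\|\ge Z_n/Z_{n-1}$. The equality case of (\ref{comm}) and induction show that $Z_n>0$ and
\begin{equation}\label{hop}
Z_n^2/Z_{n-1}^2\ge(1-o(1))(1-e^{-\kappa n}).
\end{equation}
Since $1-e^{-\kappa n}\ge cn/\sigma^2$, we get $Z_n^2\ge n!\,(c/\sigma^2)^n\ge e^{-C\sigma^2}$. The first formula in (\ref{Tn}) gives $\E\|T_n\|^8\le C^n$.

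\emph{The constant part.} Draw $\mathbf I$ with probability $x_{\mathbf I}^2/Z_n^2$ and put $Y=\hat I_1\triangle\cdots\triangle\hat I_n$. Then $\langle\phi_n,v\phi_n\rangle=\E\,v(F\triangle Y)$. We have $|Y|\le nq$, and the law of $Y$ is invariant under permutations of the unfrozen modes. So for a set $R$ of $r$ unfrozen modes, $f_n(r)=\E(-1)^{|Y\cap R|}$ depends only on $r$. Moreover $|f_n(r+1)-f_n(r)|\le2nq/M'$.

Let $S'$ be the unfrozen part of $S$, and put $\bar r=\lfloor\sum_{k>k_0}\rho_k\rfloor$. By Lemma \ref{Lclean}(a,b), $\E(|S'|-\bar r)^2\le Cp^{3/2}$ and $\bar r\le(\Delta+o(1))p$. Therefore
\[
\E\,v(F\triangle Y)=\E_S\big[(-1)^{|S\cap F|}f_n(|S'|)\big]=v(F)f_n(\bar r)+O(nq^{7/4}/N).
\]
The error tends to zero because $n\le C(1+N/q^2)$. By Appendix \ref{appB},
\[
f_n(\bar r)\ge e^{-2\bar rnq/M'}-o(1)\ge e^{-\Delta\kappa n}-o(1).
\]

\emph{Optimization.} Take $T=\sum_{n\le C\sigma^2}c_nT_n/Z_n$ with $c_n\ge0$ and $\sum c_n^2=1$. It obeys the moment bound, and $\E\langle F|T^*T|F\rangle=1$. Also $\E\langle F|T^*HT|F\rangle$ is at least
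\begin{equation}\label{jacobi}
\sum_n\Big(2c_{n-1}c_n\sqrt{1-e^{-\kappa n}}+tc_n^2e^{-\Delta\kappa n}\Big)-\varepsilon-o(1).
\end{equation}
Fix $x\in(0,1)$ with $2\sqrt{1-x}+tx^\Delta>E+3\varepsilon$. If $\kappa_*=0$, take $c_n$ constant on $|n-\kappa^{-1}\log(1/x)|\le\kappa^{-1/2}$ and zero elsewhere. The sum in (\ref{jacobi}) then tends to $2\sqrt{1-x}+tx^\Delta$.

If $\kappa_*>0$, then $\Delta=1$. Take the normalized sequence with $c_n\sqrt{1-e^{-\kappa_*n}}=\sqrt{1-x}\,c_{n-1}$. It satisfies $\sum c_n^2e^{-\kappa_*n}=x$, so at $\kappa=\kappa_*$ the sum equals $2\sqrt{1-x}+tx$. Truncate it at a large fixed $n$ and renormalize.
\end{proof}

\subsection{Proof of Theorem \ref{T1}}
By (\ref{conc}), a union bound and Borel--Cantelli, it suffices to treat one arbitrary sequence $j=e^{o(N)}$, in probability or in expectation. Passing to subsequences, we may assume that $\kappa$ converges in $[0,\infty]$, that $q$ stays on one side of $\sqrt N\log^2N$, and that $\lambda_j(V)\to t$. Since $\Tr V=0$ and $j=o(2^M)$, we have $t\ge0$. We go through the cases.

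\begin{itemize}
\item \emph{Both bounds for $q\ge\sqrt N\log^2N$.}

By Theorem \ref{T2}, we only need $\lambda_j(H)\ge2-o(1)$. By (\ref{outside}), $\lambda_j(H)\ge\lambda_{j+\operatorname{rank}Q}(W)-o(1)$. This tends to $2$, because for $q^2/N\to\infty$ the eigenvalue distribution of $W$ converges to the semicircle on $[-2,2]$ \cite[Theorem 1]{FTW}.

\item \emph{Upper bound for $a=0$.}

This is Weyl's inequality $\lambda_j(H)\le\lambda_j(V)+\lambda_1(W)$.

\item \emph{Upper bound for $a>0$ and $q\le\sqrt N\log^2N$.}

Fix $R>0$. If $t=|J_0|$, put $u=0$ and $\mathcal B=\emptyset$. Otherwise fix $u>0$ with $|J_0|e^{-u}>t$. Let $\mathcal B$ then consist of all sets whose light part has $2d\le u$ and whose middle part has $2d\le R$, together with their complements. By Lemma \ref{Lclean}(d),
\[
\log|\mathcal B|\le1+k_1+(2R/z)\log N+(1+o(1))\Lambda\sqrt u=(1+o(1))\Lambda\sqrt u,
\]
since $k_1$ and $1/z$ are $N^{1-a+o(1)}$ while $\Lambda=N^{1-a/2+o(1)}$. The same lemma, with a slightly larger $u$, shows that $j>|\mathcal B|$.

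If $F\notin\mathcal B$ and $\nu(F)\le R$, then $\nu(F)\ge u+\cN(F)$. Put $t'=|J_0|e^{-u}$ and $V'=t'e^{-\cN}1_{\nu\le R}$. Lemma \ref{Lclean}(c) gives $V\le V'+|J_0|(1_{\mathcal B}+e^{-R})+o(1)$. Hence
\begin{equation}\label{reduce}
\lambda_j(H)\le\|W+V'\|+|J_0|e^{-R}+o(1).
\end{equation}

Proposition \ref{Psize} controls moments of order $o(N)$ only, which cannot absorb the dimension $2^M$. We use instead that $\Tr V'\le e^{O(\Lambda)}$. Fix $E>\cE_\Delta(t')$ and an integer $k\ge1$. Put $n=\lceil\sqrt{N\Lambda}\rceil$, $\ell=2nk=o(N)$ and
\[
Y=(W+V')^k-W^k=\sum_{i=0}^{k-1}(W+V')^iV'W^{k-1-i}.
\]
By Lemma \ref{Lcomm} and Proposition \ref{Psize}, $\|X_\ell\|\le E$ and $\|X_\ell+V'\|\le E$ for large $N$. So (\ref{moments}) gives
\[
\E\Tr Y^{2n}=\sum_{i<k}\Tr\Big(V'\,\E\big[W^{k-1-i}Y^{2n-1}(W+V')^i\big]\Big)\le e^{O(\Lambda)}(2E^k)^{2n}.
\]
As $n\gg\Lambda$, we have $\|Y\|\le3E^k$ with probability tending to one. With (\ref{edge}), this gives $\|W+V'\|\le4^{1/k}E$. Insert this in (\ref{reduce}), and let $k,R\to\infty$, $E\downarrow\cE_\Delta(t')$ and $t'\downarrow t$.

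\item \emph{Lower bound for $q\to\infty$ and $q\le\sqrt N\log^2N$.}

We first show that $\lambda_{j'}(V)\ge t-o(1)$ for $j'=\lceil je^{C_1\sigma^2}\rceil$ and any fixed $C_1$. Note that $j'=e^{o(N)}$. A subset $\mathcal A$ of the discrete cube spans at most $\frac12|\mathcal A|\log_2|\mathcal A|$ edges \cite{Har}. So if $|\mathcal A|=e^{o(N)}$, there is a mode $k>M/2$ such that adding all $F\triangle\{k\}$ with $F\in\mathcal A$ multiplies $|\mathcal A|$ by at least $3/2$. Since $\Prob(k\in S)$ decreases in $k$, this flip changes $v$ by at most $2\Prob(k\in S)\le4p/M$. Start from the top $j$ configurations and repeat $O(\sigma^2)$ times. The total loss is $O(\sigma^2q/N)=o(1)$, as claimed.

Now take $E$, $\varepsilon$ and $T$ as in Proposition \ref{Ptrial}. Let $P$ project onto the top $j'$ configurations, and put $U=\|T\|^2\|H-E\|$. Then $\E U^2\le e^{C\sigma^2}$, with $C$ independent of $C_1$. If $\lambda_j(H)\le E$, the positive part of $H-E$ has rank less than $j$. Therefore
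\[
\varepsilon\le\frac1{j'}\E\Tr\big(PT^*(H-E)T\big)\le\frac j{j'}\,\E U+\E\big[U1_{\lambda_j(H)>E}\big].
\]
For large $C_1$ the first term on the right is below $\varepsilon/2$. Cauchy--Schwarz then gives $\Prob(\lambda_j(H)>E)\ge e^{-C\sigma^2}$. By (\ref{conc}), this forces $\E\lambda_j(H)\ge E-o(1)$.

\item \emph{Lower bound for fixed $q$.}

Fix a small $\delta>0$. Write $W=W_1+W_2$, where $W_2$ collects the terms touching a mode $k\le2\delta M$. These form a fraction at most $2q\delta$ of all terms. For Hermitian $n\times n$ matrices $O_I$ one has $\E\|\sum g_IO_I\|\le(2\log(2n)\|\sum O_I^2\|)^{1/2}$ \cite{Tro}. Hence $\E\|W_2\|\le C\sqrt\delta$.

The matrix $W_1$ commutes with the fermions of the modes $k\le2\delta M$. So it has a top eigenvector for every choice of the signs $s_k$ of these modes. For $k\le\delta M$ choose the signs of a maximizer of $V$, and leave the others free. By Lemma \ref{Lclean}(a,b), $\Prob(S\not\subset[1,\delta M])\to0$. We obtain a space of dimension at least $2^{\delta M-1}$ on which $V\ge\lambda_1(V)-o(1)$. Thus $\E\lambda_j(H)\ge2+t-C\sqrt\delta-o(1)$. Let $\delta\to0$.
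\end{itemize}
This proves Theorem \ref{T1}.\qed

For the Corollary, take $j=\lceil e^{y\Lambda}\rceil$ with $y>0$ fixed. Lemma \ref{Lclean}(d) and Theorem \ref{T1} give $\lambda_j(H)\to\cE_\Delta(|J_0|e^{-y^2})$. The convex function $\cE_\Delta$ is strictly increasing wherever it exceeds $2$, and the count follows.

\section{Fixed $q$ and a larger mean}\label{fixed}
We now prove Theorem \ref{T3}. Let $\mathsf c_k$ be the annihilation operator of mode $k$, with $\mathsf c_k^*\mathsf c_k=(1-s_k)/2$, and put $K=\sum_km_k\mathsf c_k^*\mathsf c_k$. The first three steps show that, for all $\beta,b>0$,
\begin{equation}\label{linear}
N^{-1}\log\Tr e^{\beta H_0-bK}\to\cP(\beta,b)\quad\text{almost surely}.
\end{equation}
As in (\ref{conc}), this logarithm is a Lipschitz function of $g$ with constant $O(1)$. So it suffices to prove (\ref{linear}) with the trace replaced by its expectation.

\subsection{The equation}
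If $G_1,G_2\in\mathcal G$ solve (\ref{SD}), Parseval's identity gives
\[
u^2\int_0^1(G_1-G_2)(G_1^{q-1}-G_2^{q-1})=-2\sum_\omega\frac{(\widetilde G_1-\widetilde G_2)^2}{\widetilde G_1\widetilde G_2}.
\]
The left side is non-negative, so $G_1=G_2$. Solutions with $0\le G\le1/2$ are constructed below. The functional in (\ref{P}) is convex and (\ref{SD}) is its stationarity condition, so a solution is a minimizer. The minimum vanishes at $u=0$ and is concave in $u^2$, with supergradient $\frac1{2q}\int G_{u,b}^q$. Hence
\begin{equation}\label{envelope}
\cP(\beta,b)-\cP(0,b)=\int_0^\beta\frac uq\int_0^1G_{u,b}(t)^q\,dt\,du.
\end{equation}

\subsection{Factorization}
Put $n=\lfloor\log\log N\rfloor$ and $\delta=1/\log N$. Add complex fermions $f_{ij}$ for $i\le N$ and $0\le j\le n$, and set
\[
\mathbb B=uH_0-bK+\sum_{i,j}\big(-jf_{ij}^*f_{ij}+\zeta_j\chi_if_{ij}+\bar\zeta_jf_{ij}^*\chi_i\big),\qquad\operatorname{Re}\zeta_j,\ \operatorname{Im}\zeta_j\in[\delta,2\delta].
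\]
The terms with $\zeta$ have norm $o(N)$, and without them the new fermions decouple. So it suffices to find the increment of $N^{-1}\log Z$ from $u=0$ to $u=\beta$, where $Z=\E\Tr e^{\mathbb B}$.

Write $\varrho=e^{\mathbb B}/Z$, $\Phi(O)=\E\Tr\varrho O$ and $O(t)=e^{-t\mathbb B}Oe^{t\mathbb B}$. Let $\cT$ be fermionic time ordering on $[0,1]$, with later times on the left. Put
\[
\hat G(t)=\frac1{2N}\sum_i\chi_i(t)\chi_i(0),\qquad G_N(t)=\Phi(\hat G(t)),\qquad O_j=\frac1N\sum_i\chi_if_{ij}.
\]
By H\"older's inequality, a time-ordered correlator is bounded by the product of the norms of its factors. By Gaussian integration by parts, a factor $g_I$ may be replaced by $u\varkappa\int_0^1\Gamma_I(s)\,ds$. Since $\varkappa^2\#\{I:i\in I\}\le1$, the derivative of a correlator in the time of a factor $\chi_i$ is at most $C(1+m_{\lceil i/2\rceil})$. For a factor $f_{ij}$ or $f_{ij}^*$ it is at most $Cn$.

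Let $R$ be $O_j+O_j^*$ or $i(O_j-O_j^*)$, and put $R^\circ=R-\Phi(R)$. The derivative of $\Phi(R)$ in the corresponding real coordinate of $\zeta_j$ is $N\int_0^1\Phi(R^\circ(t)R^\circ)\,dt$. As $|\Phi(R)|\le2$, the average of this integral over $\zeta$ is at most $4/(N\delta)$. We can therefore fix $\zeta$ so that all these integrals are at most $N^{-1/3}$, except for $u$ in a subset of $[0,\beta]$ of measure at most $N^{-1/3}$. Call the other $u$ good. The integrand is non-negative and has derivative $O(\log N)$. So $\Phi((R^\circ)^2)\le N^{-1/8}$ for good $u$.

Let $Y=1$, or $Y=\chi_i(t)\chi_{i'}(s)$ with fixed distinct $s,t\in(0,1)$. We claim that, for fixed $r$,
\begin{equation}\label{factor}
\Phi\big(\cT\,Y\hat G(t_1)\cdots\hat G(t_r)\big)-\Phi(\cT Y)\,G_N(t_1)\cdots G_N(t_r)\to0,
\end{equation}
uniformly in $t_1,\dots,t_r$, in $i,i'$ and in good $u$.

For the Schatten norms of the trace $\E\Tr$, interpolation gives $\|R^\circ\varrho^\theta\|_{1/\theta}\le C\|R^\circ\varrho^{1/2}\|_2^{2\theta}$ for $0<\theta\le1/2$. By H\"older's inequality we can thus replace the rightmost factor by its mean, one at a time:
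\[
\Phi(\cT\,YO_{j_1}\cdots O_{j_r})=\Phi(\cT Y)\,\Phi(O_{j_1})\cdots\Phi(O_{j_r})+O(N^{-c}).
\]
Next, $\partial_tf_{ij}=-jf_{ij}+\bar\zeta_j\chi_i$. No factor $f^*$ is present, so these correlators are continuous and antiperiodic in the time of $f_{ij}$. Solving the equation shows that in them $O_j$ may be replaced exactly by
\[
\frac{2\bar\zeta_j}{1+e^j}\int_0^1e^{jt}\hat G(t)\,dt.
\]
Since $|\zeta_j|\ge1/\log N$, the integral of the left side of (\ref{factor}) against any fixed $e^{j_1t_1+\dots+j_rt_r}$ tends to zero.

Moving one $t_l$ by $\theta$ changes that left side by at most $CN^{-1}\sum_k\min(1,\theta(1+m_k))+C/N$. The last term covers repeated indices, the only source of jumps. So these functions are asymptotically equicontinuous. The exponentials span a dense subspace of $C([0,1]^r)$, and (\ref{factor}) follows.

\subsection{The linear model}
Put $G_k(t)=\Phi(\mathsf c_k(t)\mathsf c_k^*)$. Then $G_k(0)+G_k(1)=1$ and $G_N(t)=\frac1{2M}\sum_k(G_k(t)+G_k(1-t))$. For $i\in I$ we have $[\Gamma_I,\chi_i]=2\Gamma_I\chi_i$, and under $\cT$
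\[
\Gamma_I(s)\,(\Gamma_I\chi_i)(0)=\chi_i(s)\prod_{l\in I\setminus\{i\}}\chi_l(s)\chi_l(0).
\]
Integration by parts in $G_k'(t)=\Phi(\mathsf c_k(t)[\mathbb B,\mathsf c_k^*])$ therefore gives, uniformly in $k$,
\[
G_k'(t)=-bm_kG_k(t)+u^2\int_0^1\Phi\big(\cT\,\mathsf c_k(t)\mathsf c_k^*(s)\hat G(s)^{q-1}\big)\,ds+o(1).
\]
For good $u$, (\ref{factor}) turns the integral into the antiperiodic convolution of $G_k$ and $G_N^{q-1}$, with an error tending to zero in $L^1$. Hence
\begin{equation}\label{mode}
\int_0^1e^{i\omega t}G_k(t)\,dt=\frac{1+o(1)}{bm_k-iy},\qquad y=\omega+u^2\,\widetilde{G_N^{q-1}}(\omega).
\end{equation}
The spectral decomposition of $\mathbb B$ gives, for a probability measure $\mu$ on $[0,\infty)$,
\begin{equation}\label{lehmann}
G_N(t)=\int\frac{e^{-xt}+e^{-x(1-t)}}{2(1+e^{-x})}\,\mu(dx).
\end{equation}
Real exponentials have positive sine coefficients at our frequencies, so $y\ge\omega$. Now average the imaginary part of (\ref{mode}) over $k$. The numbers $\pm m_k$ have a Cauchy distribution in the limit, and as in Lloyd's model \cite{Llo} the average is explicit:
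\[
\widetilde G_N(\omega)=\frac2\pi\int_0^{\pi/2}\frac{y\,d\vartheta}{y^2+b^2\cot^2\vartheta}+o(1)=\frac1{y+b}+o(1).
\]
The $G_N$ are equicontinuous. Along good values $u_N\to u$, each uniform limit point has the form (\ref{lehmann}) and solves (\ref{SD}). So $G_{u,b}$ exists, and $G_N\to G_{u,b}$ by uniqueness.

One more integration by parts gives the bounded derivative
\[
\partial_uN^{-1}\log Z=\frac uq\int_0^1\Phi(\cT\hat G(t)^q)\,dt+O(1/N).
\]
Integrate it using (\ref{factor}) and (\ref{envelope}). Since $N^{-1}\log\Tr e^{-bK}\to\cP(0,b)$, we obtain (\ref{linear}).

\subsection{The model with non-zero mean}
Since $\sum_km_k^2=O(N^2)$, (\ref{clean}) gives $v=(1-2K/L)^p+O(\log^{-2}N)$. So, up to a matrix of norm $o(N)$,
\[
\mathsf H-hL/q=H':=H_0-hL\,\varphi(K/L),\qquad\varphi(y)=\big(1-(1-2y)^p\big)/q.
\]
As $\varphi(y)\le y$ on $[0,1]$, (\ref{linear}) gives the lower bound for $\log\Tr e^{\beta H'}$.

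For the upper bound fix $0<\varepsilon<1$. Choose $y_0\in(0,1/4)$ with $\varphi(1-y)\ge\varphi(y)\ge(1-\varepsilon)y$ for $y\le2y_0$. The matrix $H_0$ has norm $O(N)$ and changes $K$ by at most $qm_1=O(L/\log N)$. By averaging, we can cut the values of $K/L$ once in $[y_0,2y_0]$ and once in $[1-2y_0,1-y_0]$ so that the Gibbs state of $\beta H'$ has weight $O(1/\log N)$ within $qm_1/L$ of the cuts.

Remove the off-diagonal blocks of that state. This does not decrease its entropy, and changes its energy by $o(N)$. By the Gibbs variational principle,
\[
\log\Tr e^{\beta H'}\le\log\sum_{i=1}^3\Tr e^{\beta H_i'}+o(N),
\]
where the $H_i'$ are the three diagonal blocks. The middle block contributes at most $e^{-cN\log N}$. By interlacing, the first contributes at most $\Tr e^{\beta H_0-(1-\varepsilon)\beta hK}$. The last obeys this bound with $L-K$ in place of $K$, which gives the same law by $\chi_{2k}\to-\chi_{2k}$. The upper limit is thus at most $\cP(\beta,(1-\varepsilon)\beta h)$. By (\ref{linear}), $\cP$ is convex, hence continuous, in $b>0$. Letting $\varepsilon\to0$ proves the formula for the free energy.

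\subsection{The residual entropy}
Write $\cP_\beta=\cP(\beta,\beta h)$. The bounds $\beta\lambda_1(\mathsf H)\le\log\Tr e^{\beta\mathsf H}\le\beta\lambda_1(\mathsf H)+M\log2$ show that $e_0$ exists, that $e_0=\lim\cP_\beta/\beta$, and that $\cP_\beta\ge\beta e_0$. The upper bound in (\ref{S0}) follows by iterating
\begin{equation}\label{triple}
\cP_\beta\le\tfrac13\cP_{3\beta}+C\beta^{-1}\log\beta,
\end{equation}
which we now prove for large $\beta$. Constants here do not depend on $\beta$. The first term of (\ref{P}) is $O(1/\beta)$, so it suffices to compare the minima.

Put $\mathsf G(\tau)=G_{3\beta,3\beta h}(\tau/3\beta)$ and $\mathsf g(\omega)=\int_0^{3\beta}\sin(\omega\tau)\mathsf G(\tau)\,d\tau$, where $\omega$ now runs over the positive odd multiples of $\pi/(3\beta)$. With $y(\omega)=(\omega+h)\mathsf g(\omega)$, the minimum at $3\beta$ is
\[
\sum_\omega\Psi(y(\omega))+\frac{3\beta}{2q}\int_0^{3\beta}\mathsf G^q.
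\]
After rescaling $\mu$, (\ref{lehmann}) and (\ref{SD}) give
\begin{equation}\label{gbound}
\mathsf g(\omega)=\int\frac{\omega\,\mu(dx)}{\omega^2+x^2}\le\frac1{\omega+h}.
\end{equation}
Hence $\mu[0,x]\le C(x+1/\beta)$, and so $\mathsf G(\tau)\le C/(1+\tau)$ for $\tau\le3\beta/2$. In particular $\int\mathsf G^{q-2}\le C$. Then (\ref{SD}) gives $c\le y(\omega)\le1$.

Fold $\mathsf G$ onto $[0,\beta]$:
\[
\mathsf G_*(\tau)=\sum_{i=0}^2(-1)^i(\mathsf w\mathsf G)(\tau+i\beta),\qquad\mathsf w(\tau)=\frac13\Big(1+2\cos\frac{2\pi\tau}{3\beta}\Big).
\]
This function is symmetric about $\beta/2$. Its sine coefficient $\mathsf g_*$ at an odd multiple $\omega$ of $\pi/\beta$ is the average of $\mathsf g$ over the triple $\omega,\ \omega\pm2\pi/(3\beta)$. So it is an admissible trial function. These triples partition the frequencies of $\mathsf G$.

By (\ref{gbound}), $\mathsf g$ varies by at most $C/(\beta\omega(\omega+h))$ on a triple. Thus $(\omega+h)\mathsf g_*(\omega)$ differs from the average of $y$ over the triple by at most $C/(\beta^2\omega(\omega+h))$. Convexity of $\Psi$ gives
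\[
\sum\Psi\big((\omega+h)\mathsf g_*(\omega)\big)\le\tfrac13\sum\Psi(y(\omega))+C\beta^{-1}\log\beta.
\]
Finally, $\sum_i\mathsf w(\tau+i\beta)^2=1$, so $\mathsf G_*(\tau)^2\le\sum_i\mathsf G(\tau+i\beta)^2$. Two of these three terms are $O(\beta^{-2})$. Therefore
\[
\int_0^\beta\mathsf G_*^q\le\int_0^{3\beta}\mathsf G^q+C\beta^{-2}\int_0^{3\beta}\mathsf G^{q-2}.
\]
Multiplying by $\beta/(2q)$ and adding the previous bound gives (\ref{triple}). Theorem \ref{T3} is proved.\qed

\appendix
\section{Spectrum of the constant Hamiltonian}\label{appA}
The antisymmetric matrix with all entries above the diagonal equal to $1$ has eigenvalues $\pm im_k$ \cite[Appendix A]{KM}. So $\Omega=\sum_{i<j}e_i\wedge e_j$ equals $\sum_km_k\,e'_{2k-1}\wedge e'_{2k}$ in a suitable orthonormal basis. All principal Pfaffians of this matrix equal $1$, so $\Omega^{\wedge p}/p!=\sum_Ie_{i_1}\wedge\dots\wedge e_{i_q}$. The map sending a wedge of orthonormal vectors to the product of the corresponding fermions does not depend on the basis. This proves (\ref{clean}).

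We use two facts about a sum $X$ of independent Bernoulli variables with variance $d$ \cite{Pit}. If $\E X$ is an integer, it is a most likely value. Also, uniformly in $n$,
\begin{equation}\label{llt}
\Prob(X=n)=(2\pi d)^{-1/2}e^{-(n-\E X)^2/2d}+O(1/d).
\end{equation}

\begin{proof}[Proof of Lemma \ref{Lclean}]
(a) Since $m_km_{M+1-k}=1$, the value $z=1$ gives $\sum\rho_k=M/2\ge p$. So $z\le1$. From $m_k=1/\vartheta_k+O(1)$ we get
\begin{equation}\label{z}
p=\frac{zN}\pi\big(\log\min(N,1/z)+O(1)\big).
\end{equation}
The modes $M/4<k\le M/2$ show that $p\ge d:=d([M])\ge czN$. This gives the bounds on $z$. As $p$ is a most likely value of $|\xi|$, Chebyshev's inequality gives the last claim.

(b) Both sums equal $\frac{zN}\pi(\log(N/k_*)+O(1))$. Divide by (\ref{z}) and use $z=N^{a-1+o(1)}$.

(c) Here $d\to\infty$. Fourier inversion gives
\[
v(F)\,\Prob(|\xi|=p)=\int_{-\pi}^\pi e^{-ip\theta}\prod_k\big(1-\rho_k+\rho_ks_ke^{i\theta}\big)\frac{d\theta}{2\pi}.
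\]
The squared modulus of the $k$-th factor is $1-2d_k(1-s_k\cos\theta)$, and $|\sum_kd_ks_k|=d-\nu$. So the integral is bounded in modulus by
\[
e^{-\nu}\int_{-\pi}^\pi e^{-(d-\nu)(1-\cos\theta)}\frac{d\theta}{2\pi}.
\]
By (\ref{llt}), we get $|v|\le C\sqrt d\,e^{-\nu}$ always, and $|v|\le(1+o(1))e^{-\nu}$ when $\nu\le\sqrt d$. Both claims follow.

(d) Here $z\to0$, and (\ref{z}) gives $\Lambda^2\sim\pi N/(6z)$. Put $b=\Lambda/(2\sqrt u)$. Then
\[
\log\#\{F:2d(F)\le u\}\le bu+\sum_k\log(1+e^{-2bd_k}).
\]
Fix $\delta>0$. If $zm_k\le\delta$, then $d_k\ge(1+\delta)^{-2}z\vartheta_{M+1-k}$. Since $\int_0^\infty\log(1+e^{-x})\,dx=\pi^2/12$, these modes contribute at most $((1+\delta)^2+o(1))\Lambda^2/(4b)$. The other modes have $d_k\ge c_\delta\vartheta_k/z$ and contribute $O(1+zN/b)=o(\Lambda)$. As $bu+\Lambda^2/(4b)=\Lambda\sqrt u$, the first claim follows. With (c), it gives the upper bound in the second claim.

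For the lower bound, use the last $\lceil\Lambda\log N\rceil=o(N)$ modes. For them,
\[
2\rho_{M+1-j}=(1+o(1))\frac{\pi^2}{3\Lambda^2}\Big(j-\frac12\Big).
\]
Draw a subset $F$ of these modes with probability proportional to $e^{-2b\rho(F)}$, where $\rho(F)=\sum_{k\in F}\rho_k$. By Riemann sums, the logarithm of the normalizing constant is $(1+o(1))\Lambda^2/(4b)$, and $2\rho(F)$ has mean $u+o(1)$ and variance $O(1/\Lambda)$. So at least $e^{(1+o(1))\Lambda\sqrt u}$ of these sets have $2\rho(F)=u+o(1)$.

For such $F$, (\ref{llt}) shows that conditioning on $|\xi|=p$ changes the law of $\xi\cap(F\cup\{1\})$ by $o(1)$ in total variation. Since $\rho_1\to1$, we get $v(F)=e^{-u}+o(1)$ and $v(F\cup\{1\})=-e^{-u}+o(1)$. Applying this with a slightly smaller $u$ finishes the proof.
\end{proof}

\section{Commutation signs}\label{appB}
Let $X$ be the size of the intersection of a fixed $r$-subset of $[n]$ with a uniform $s$-subset, and put $\Theta(n;r,s)=\E(-1)^X$. The hypergeometric variable $X$ is a sum of independent Bernoulli variables \cite{Pit}, with parameters $x_i$ say. Thus $\Theta=\prod_i(1-2x_i)$. We have
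\[
\E X=\frac{rs}n,\qquad\operatorname{Var}X=\frac{rs(n-r)(n-s)}{n^2(n-1)}.
\]
The inequalities $|1-2x|\le e^{-2x(1-x)}$ and $|1-2x-e^{-2x}|\le2x^2$ give
\begin{equation}\label{Theta}
|\Theta|\le e^{-2\operatorname{Var}X},\qquad|\Theta-e^{-2rs/n}|\le2rs(r+s)/n^2.
\end{equation}
Together they show that $\Theta-e^{-2rs/n}\to0$ uniformly when $r+s=o(n)$. This was used in Proposition \ref{Ptrial}.

The matrix $D^{-1}(-1)^{|I\cap I'|}$ commutes with permutations of $[N]$. Functions on $q$-sets split into $q+1$ inequivalent irreducible representations. The $j$-th contains $I\mapsto\prod_{l\le j}(1_{2l-1\in I}-1_{2l\in I})$. Applying the matrix to this function gives its eigenvalues
\[
\mu_j=(-1)^jP_j\,\Theta(N-2j;q-j,q-j),\qquad P_j=\prod_{i<j}\frac{2(q-i)(N-q-i)}{(N-2i)(N-2i-1)},\qquad0\le j\le q.
\]
Here $P_j$ is the probability that $I$ splits $j$ given disjoint pairs, so it decreases in $j$.
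\begin{itemize}
\item Let $q=O(\sqrt N\log^2N)$. By (\ref{Theta}), $\mu_0=e^{-\kappa}+O(q^3/N^2)$, and $q^3/N^2=o(1-e^{-\kappa})$. Likewise $-Cq/N\le\mu_1\le Cq^4/N^3\le C/N$ and $|\mu_2|\le C(q/N)^2(e^{-q^2/2N}+q^3/N^2)\le C/N$. For $j\ge3$ we have $|\mu_j|\le P_3\le C(q/N)^3\le C/N$.
\item Let $q\ge\sqrt N\log^2N$. For $j\le q/2$, (\ref{Theta}) gives $|\mu_j|\le e^{-q^2/8N}$. For $j>q/2$ we have $|\mu_j|\le P_{q/2}\le(2/3)^{q/2}$. All $\mu_j$ are negligible.
\end{itemize}

\end{document}
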